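# Tight Bounds for Deletion-Stable Sparse Semi-supervised Learning under Low-Density Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how many unlabeled examples a semi-supervised learner must retain if deleting the others leaves its solution unchanged. This stability holds for unique minimizers of convex objectives with insensitive losses. Such a learner has order at most $k$ when each loss term involves at most $k$ unlabeled examples, so $k=1$ for sparse multi-view support vector machines (SVMs) and $k=2$ for sparse Laplacian SVMs with pairwise weights. We consider noise-free classification in $[0,1]^d$, $d\ge2$, where an $\alpha$-Hölder boundary, $\alpha\le1$, follows a density valley of exponent $\beta$ and positive floor. Let $\rho=(d-1)/\alpha$. With $\ell$ labeled examples, $u$ unlabeled examples and a budget of $s\ge\mathrm{polylog}(u)$ retained examples, the optimal error of stable learners of order at most $k$ is, up to constants,

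$$\min\Big\{\ell^{-\frac1{\rho+1}},\ \max\big\{u^{-\frac1{\rho+2\beta+1}},\ (ks)^{-\frac1{\rho+2\beta}},\ s^{-\frac1{\rho+\beta}}\big\}\Big\}.$$

The lower bound fails with exponentially small probability, and the upper bound is attained by a specially designed sequence of convex programs. Our main tool is that the probability that a Poisson sample avoids a family of sets of size at most $k$ is log-convex in the $k$th power of the intensity. We also construct a problem which the ordinary Laplacian SVM solves from two given labels, but on which stable learners of order two must retain a constant fraction of the unlabeled data.

**Keywords:** semi-supervised learning, sparsity, manifold regularization, stable compression, log-convexity, minimax lower bound

## 1. Introduction

Semi-supervised learning uses unlabeled examples to compensate for a shortage of labels. A common assumption is that the classes are separated by a region of low density, which a large unlabeled sample can reveal. For a minimax analysis of the benefit under a cluster assumption, see Singh et al. (2008).

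In kernel methods such as Laplacian SVMs (Belkin et al., 2006), this benefit has a cost, since every unlabeled example can enter the expansion of the classifier. Tsang and Kwok (2007) and Szedmak and Shawe-Taylor (2007) reduced the cost with insensitive losses. Sun and Shawe-Taylor (2010) developed a general framework in which examples with vanishing conjugate variables are deleted, and proposed to apply it to general convex losses, several views and graph regularizers. We ask how much sparsity any such choice can provide at a given accuracy.

Earlier bounds on sparsity mostly concern supervised learning. Steinwart (2004), Bartlett and Tewari (2007) and Steinwart and Christmann (2008) studied the asymptotic fraction of support vectors for objectives with one loss term per example. Cotter et al. (2013) determined the size of the expansions needed to approximate a large-margin classifier. The theory of stable compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023) derives generalization guarantees from a small retained set. We use stability in the opposite direction, to show that a small retained set forces a large error.

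The closest tool is due to Last and Molchanov (2022), who give the exact law of the points retained by a hull operator on a Poisson sample. Under their axioms, points which are harmless one at a time are also harmless together. Graph regularizers lack this property, because two new examples can form an active edge with each other. The likelihood of the retained set then contains the probability that the remaining sample is an independent set of a graph, which has no closed form in general.

We control this probability by a log-convexity theorem valid for hypergraphs of any rank. Its proof adapts the counting argument of Moon and Moser (1962) and de Caen (1983) to intensities that vary in space. The resulting lower bound is tight simultaneously in the numbers of labeled, unlabeled and retained examples and in the order, provided the budget is at least polylogarithmic in $u$. For example, take a Lipschitz boundary in a V-shaped valley in the plane, and a fixed number of labels. The best error is then of order $u^{-1/4}$, and is attained by a classifier with $O(u^{1/4})$ parameters. To reach it, a stable learner of order $k$ must retain on the order of $\max\{u^{3/4}/k,\,u^{1/2}\}$ examples, and this many suffice.

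Section 2 defines stability and order and verifies them for insensitive objectives. Section 3 proves the log-convexity theorem and turns it into a general lower bound. The optimal error is derived in Section 4, followed by the example for Laplacian SVMs in Section 5. Section 6 discusses parameter selection and the scope of the results, and Section 7 concludes.

## 2. Sparse Learners as Retention Rules

We attach to each unlabeled input an independent mark, uniform on $[0,1]$, which a learner may use or ignore. Marked examples are almost surely distinct, so samples are treated as finite sets. All maps are assumed measurable.

### 2.1 Stability and Order

**Definition 1** *A retention rule assigns to every finite set $S$ a subset $\kappa(S)\subseteq S$. It is stable if*

$$\kappa(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad\kappa(S')=\kappa(S).$$

*It has order at most $k$ if, for all finite $A$ and $S$,*

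$$\kappa(A\cup T)=A\ \text{ for all }T\subseteq S\text{ with }|T|\le k\quad\Longrightarrow\quad\kappa(A\cup S)=A.$$

*A stable learner of order at most $k$ chooses a stable rule of order at most $k$, as a function of the labeled set, the number $u$ and a random seed. Its classifier depends on the unlabeled sample $S$ only through $K=\kappa(S)$.*

We allow $k=\infty$, which imposes stability alone. The classifier is otherwise arbitrary. Stability and order one correspond to the preference and non-associativity properties of Campi and Garatti (2023).

### 2.2 Insensitive Convex Objectives

Fix the labeled set and consider the objective

$$J_S(f)=\Phi(f)+\sum_{T\subseteq S,\ 1\le|T|\le k}\psi_T(f),\tag{1}$$

where $\Phi$ and the $\psi_T$ are real-valued continuous convex functions on a Hilbert space. Here $\Phi$ does not depend on $S$, and $\psi_T$ depends on $S$ only through $T$. We suppose that $J_S$ has a unique minimizer $f_S$ for every finite $S$, as it does when $\Phi$ is strongly convex.

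A term is *idle* at $f$ if all its directional derivatives vanish there, and *active* otherwise. Let $\kappa(S)$ be the union of the sets $T$ whose terms are active at $f_S$.

The sparse multi-view SVMs and sparse Laplacian SVMs of Sun and Shawe-Taylor (2010, Sections 2 and 7.3) have this form. Their unlabeled terms are multiples of

$$(|f_1(x)-f_2(x)|-\varepsilon)_+^2\qquad\text{and}\qquad W(x,x')\,(|f(x)-f(x')|-\varepsilon)_+^2,$$

respectively. Edges from $x$ to labeled examples are collected in $\psi_{\{x\}}$. Coefficients that depend on the sample size are held at their values for $u$. A term inside the $\varepsilon$-tube, where the conjugate variable vanishes, is idle. Hence these methods keep at least the examples in $\kappa(S)$.

**Theorem 2** *The rule defined by (1) is stable and has order at most $k$. Moreover, $f_S=f_{\kappa(S)}$.*

**Proof** A point minimizes a convex function exactly when all directional derivatives there are nonnegative. Adding or removing terms that are idle at the minimizer therefore preserves it.

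If $\kappa(S)\subseteq S'\subseteq S$, passing from $J_S$ to $J_{S'}$ removes only idle terms. Thus $f_{S'}=f_S$ and the active terms are the same.

Next suppose that $\kappa(A\cup T)=A$ for all $T\subseteq S$ with $|T|\le k$. Then $f_{A\cup T}=f_A$ for these $T$. Consider a term indexed by $T'\subseteq A\cup S$ with $T'\not\subseteq A$. It occurs in $J_{A\cup T}$ for $T=T'\setminus A$, and it is idle at $f_A$ because $\kappa(A\cup T)=A$. Hence $f_{A\cup S}=f_A$ and $\kappa(A\cup S)=\kappa(A)=A$. ■

### 2.3 Sequential Training

Suppose that training has a bounded number of stages. Stage $j$ applies to $S$ a rule determined by the earlier retained sets $K_1,\dots,K_{j-1}$, and retains $K_j$. Let $\kappa(S)=\bigcup_jK_j(S)$.

**Theorem 3** *If every stage uses a stable rule of order at most $k$, then $\kappa$ is stable and has order at most $k$. Moreover, $K_j(\kappa(S))=K_j(S)$ for every $j$.*

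**Proof** If $\kappa(S)\subseteq S'\subseteq S$, induction on $j$ gives $K_j(S')=K_j(S)$. This proves stability and the last assertion.

Suppose that $\kappa(A\cup T)=A$ for all $T\subseteq S$ with $|T|\le k$. Put $A_j=K_j(A)$, and let $\kappa_j$ be the rule determined by $A_1,\dots,A_{j-1}$. The first paragraph gives $\kappa_j(A\cup T)=A_j$. By stability, $\kappa_j(A_j\cup T')=A_j$ for every $T'\subseteq A\cup S$ with $|T'|\le k$. The order condition now gives $\kappa_j(A\cup S)=A_j$. By induction the run on $A\cup S$ retains $A_1,A_2,\dots$, whose union is $A$. ■

## 3. Likelihood of the Retained Set

In this section, we bound how quickly the law of the retained set can change with the input density. We work with Poisson samples and return to samples of fixed size at the end.

### 3.1 Poisson Samples

Let $\mu$ be a finite non-atomic measure. An intensity $\lambda$ is a function bounded above and bounded away from zero. The Poisson sample $\Pi$ with intensity $\lambda$ is defined by

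$$\mathbb E_\lambda G(\Pi)=e^{-\int\lambda\,d\mu}\sum_{n\ge0}\frac1{n!}\int G(\{x_1,\dots,x_n\})\prod_i\lambda(x_i)\,d\mu^n.$$

Write $S+x$ and $S-x$ for insertion and deletion. The following standard facts follow from this series (see Last and Penrose, 2017).

**Lemma 4** *Let $G$ be bounded.*

*(a) (Mecke equation) With $A=\{x_1,\dots,x_n\}$ on the right,*

$$\mathbb E_\lambda\sum_{A\subseteq\Pi,\,|A|=n}G(A,\Pi\setminus A)=\frac1{n!}\int\mathbb E_\lambda G(A,\Pi)\prod_{x\in A}\lambda(x)\,d\mu^n.$$

*(b) If $\lambda_t$ has uniformly bounded first and second derivatives in $t$, then*

$$\frac d{dt}\mathbb E_{\lambda_t}G(\Pi)=\int\dot\lambda_t(x)\,\mathbb E_{\lambda_t}[G(\Pi+x)-G(\Pi)]\,d\mu(x).$$

*(c) $\mathbb E_{\lambda_0}(d\mathbb P_\lambda/d\mathbb P_{\lambda_0})^2=\exp\int(\lambda-\lambda_0)^2/\lambda_0\,d\mu$.*

### 3.2 Log-convexity

**Theorem 5** *Let $1\le k<\infty$, and let $F$ be a $\{0,1\}$-valued function on finite sets such that*

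$$F(S)=1\quad\Longleftrightarrow\quad F(T)=1\text{ for all }T\subseteq S\text{ with }|T|\le k.\tag{2}$$

*Given intensities $\lambda_0,\lambda_1$, put $\lambda_t=((1-t)\lambda_0^k+t\lambda_1^k)^{1/k}$ and $q(t)=\mathbb E_{\lambda_t}F(\Pi)$. Then*

$$q(t)\le q(0)^{1-t}q(1)^t,\qquad0\le t\le1.$$

**Proof** If $F(\emptyset)=0$ then $F\equiv0$, so we may assume $F(\emptyset)=1$ and hence $q>0$. By (2), inserting points cannot increase $F$. Define the indicators

$$b_1(x,S)=F(S)-F(S+x),$$

$$b_2(x,x',S)=F(S+x)\,F(S+x')\,\big(1-F(S+x+x')\big).$$

The first records that $x$ alone causes a violation. The second records that $x$ and $x'$ cause one only together. We have

$$F(S+x+x')-F(S+x)-F(S+x')+F(S)=b_1(x,S)\,b_1(x',S)-b_2(x,x',S).\tag{3}$$

Indeed, both sides vanish if $F(S)=0$. If $F(S)=1$, both sides equal $1$, $0$ or $F(S+x+x')-1$, according as two, one or none of the values $F(S+x),F(S+x')$ are zero.

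Fix $t$ and write $h=\dot\lambda_t/\lambda_t$, $d\nu=\lambda_t\,d\mu$ and $V(S)=\int h(x)b_1(x,S)\,d\nu(x)$. Since $\lambda_t^k$ is affine in $t$, we have $\ddot\lambda_t=-(k-1)h^2\lambda_t$. Two applications of Lemma 4(b), together with (3), give $q'=-\mathbb EV$ and

$$q''=\mathbb EV^2+(k-1)\int h(x)^2\,\mathbb Eb_1(x,\Pi)\,d\nu-\iint h(x)h(x')\,\mathbb Eb_2(x,x',\Pi)\,d\nu\,d\nu.\tag{4}$$

As $b_2$ is nonnegative and symmetric in $x,x'$, the double integral is at most

$$\iint h(x)^2\,\mathbb Eb_2(x,x',\Pi)\,d\nu\,d\nu.$$

For fixed $x$, the Mecke equation gives

$$\int\mathbb Eb_2(x,x',\Pi)\,d\nu(x')=\mathbb E\Big[b_1(x,\Pi)\sum_{x'\in\Pi}F(\Pi+x-x')\Big].$$

Suppose that $b_1(x,\Pi)=1$. By (2), there is a set $T\subseteq\Pi+x$ with $|T|\le k$ and $F(T)=0$. It contains $x$, because $F(\Pi)=1$. It also contains every $x'\in\Pi$ for which $F(\Pi+x-x')=1$. The inner sum is therefore at most $k-1$.

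Consequently the last two terms of (4) have a nonnegative sum, and $q''\ge\mathbb EV^2$. Since $V$ vanishes where $F$ does, the Cauchy-Schwarz inequality yields

$$(q')^2=(\mathbb E[VF])^2\le q\,\mathbb EV^2\le q\,q''.$$

Thus $\log q$ is convex. ■

The power $k$ cannot be lowered. For $F(S)=\mathbf 1\{|S|<k\}$ and small total intensity $a$, we have $-\log\mathbb EF\sim a^k/k!$, which is not concave in any smaller positive power of $a$.

### 3.3 Change of Measure

**Theorem 6** *Let $\kappa$ be stable of order at most $k$, and let $\lambda_0\le\lambda\le(1+\tau)\lambda_0$ with $\tau>0$. For every family $\mathcal E$ of sets with at most $s$ points,*

$$\mathbb P_\lambda(\kappa(\Pi)\in\mathcal E)^2\le e^\Delta\,\mathbb P_{\lambda_0}(\kappa(\Pi)\in\mathcal E),\qquad\Delta=\min\Big\{\int\frac{(\lambda-\lambda_0)^2}{\lambda_0}d\mu,\ s\tau,\ 2ks\tau^2\Big\}.$$

**Proof** The first choice of $\Delta$ follows from Lemma 4(c) and the Cauchy-Schwarz inequality.

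For the other two, put $F_A(S)=\mathbf 1\{\kappa(A\cup S)=A\}$. By the Mecke equation, $\kappa(\Pi)$ has the probability density

$$\pi_\lambda(A)=\mathbb E_\lambda F_A(\Pi)\prod_{x\in A}\lambda(x)$$

with respect to $\sum_n\mu^n/n!$. Stability makes $F_A$ nonincreasing. A sample with intensity $\lambda$ can be obtained by adding points to one with intensity $\lambda_0$, so $\mathbb E_\lambda F_A\le\mathbb E_{\lambda_0}F_A$. Hence $\pi_\lambda\le e^{s\tau}\pi_{\lambda_0}$ on $\mathcal E$. This proves the second choice, and also the third when $k\tau>1/2$.

Suppose that $k\tau\le1/2$. Put $w=1-(\lambda_0/\lambda)^k\in[0,k\tau]$ and $\lambda_1=\lambda(1+w)^{1/k}$. Then

$$\lambda^k=\tfrac12(\lambda_0^k+\lambda_1^k),\qquad\frac{\lambda^2}{\lambda_0\lambda_1}=(1-w^2)^{-1/k}\le e^{2k\tau^2}.$$

Stability and the order condition are the two implications in (2) for $F_A$. Theorem 5 at $t=1/2$ therefore gives $\pi_\lambda^2\le e^{2ks\tau^2}\pi_{\lambda_0}\pi_{\lambda_1}$ on $\mathcal E$. Take square roots, integrate over $\mathcal E$, and apply the Cauchy-Schwarz inequality with $\int\pi_{\lambda_1}=1$. ■

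We now pass to classification. Input densities are taken with respect to a finite measure, and $\mu$ is its product with the law of the marks. The labeled and unlabeled samples are independent given the distribution.

**Theorem 7** *Let $(P_\omega)$ be a finite family of distributions whose input densities satisfy $p_0\le p_\omega\le(1+\tau)p_0$ for an intensity $p_0$. Suppose that*

- *the labeled set has law $Q_\omega$, and $\int(dQ_\omega/dQ)^2dQ\le e^\Gamma$ for a common probability measure $Q$;*
- *each fixed classifier has error at most $r$ for at most a fraction $e^{-H}$ of the indices $\omega$.*

*Draw $\omega$ uniformly, and then the labeled set and exactly $u$ unlabeled examples. Every stable learner of order at most $k$ satisfies*

$$\Pr(|K|\le s\text{ and }\mathrm{err}\le r)\le e\sqrt u\;e^{(\Delta+\Gamma-H)/2},$$

*where $\Delta=\min\{u\max_\omega\int(p_\omega-p_0)^2/p_0,\ s\tau,\ 2ks\tau^2\}$.*

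**Proof** Fix the seed, and let $\kappa_L$ be the rule chosen for the labeled set $L$. Let $\mathcal E_{\omega,L}$ consist of the sets of size at most $s$ whose resulting classifier has error at most $r$ under $P_\omega$.

First apply the same rules to a Poisson sample of intensity $up_\omega$. By the Cauchy-Schwarz inequality and Theorem 6, the probability of success is

$$\mathbb E_\omega\mathbb E_{L\sim Q}\Big[\frac{dQ_\omega}{dQ}\,\mathbb P_{up_\omega}(\kappa_L(\Pi)\in\mathcal E_{\omega,L})\Big]\le e^{(\Gamma+\Delta)/2}\Big(\mathbb E_{L\sim Q}\mathbb E_\omega\,\mathbb P_{up_0}(\kappa_L(\Pi)\in\mathcal E_{\omega,L})\Big)^{1/2}.$$

On the right the classifier is independent of $\omega$, so the expression in parentheses is at most $e^{-H}$.

Finally, condition the sample of intensity $up_\omega$ on having exactly $u$ points. This gives $u$ independent examples, and the conditioning event has probability $e^{-u}u^u/u!\ge1/(e\sqrt u)$. ■

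## 4. Optimal Error under Low-Density Separation

Fix $d\ge2$, $0<\alpha\le1$ and $\beta>0$, and put $\rho=(d-1)/\alpha\ge1$. In this section, $c$ and $C$ denote positive constants depending only on $d,\alpha,\beta$, whose values may change. Write inputs as $x=(\bar x,x_d)\in[0,1]^{d-1}\times[0,1]$.

**Definition 8** *A distribution belongs to $\mathcal P$ if there are a function $g:[0,1]^{d-1}\to[1/4,3/4]$, a sign $o$ and a constant $p_*\ge1/2$ such that*

- *$|g(\bar x)-g(\bar x')|\le\|\bar x-\bar x'\|_\infty^\alpha$ for all $\bar x,\bar x'$;*
- *the label is $y=o\cdot\mathrm{sgn}(x_d-g(\bar x))$;*
- *the input density satisfies $\frac14|x_d-g(\bar x)|^\beta\le p(x)-p_*\le|x_d-g(\bar x)|^\beta$.*

These conditions imply $1/2\le p\le2$. For integers $\ell,u,s\ge1$ and $1\le k\le\infty$, define

$$\delta_U=\max\big\{u^{-\frac1{\rho+2\beta+1}},\ (ks)^{-\frac1{\rho+2\beta}},\ s^{-\frac1{\rho+\beta}}\big\},\qquad\delta_*=\min\big\{\ell^{-\frac1{\rho+1}},\ \delta_U\big\}.$$

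**Theorem 9** *Suppose that $\ell$ labeled and $u$ unlabeled examples are drawn independently from $P$.*

*(a) If $s\ge(\log eu)^{1+2\beta/\rho}$, there is a finite subfamily of $\mathcal P$ such that, for $P$ drawn uniformly from it, every stable learner of order at most $k$ satisfies*

$$\Pr(|K|\le s\text{ and }\mathrm{err}\le c\delta_*)\le\exp(-\delta_*^{-\rho}).$$

*(b) There is a stable learner of order at most $k$, whose retention rule is a sequence of programs of the form (1), such that for every $P\in\mathcal P$ we have $|K|\le s$ almost surely and $\mathbb E\,\mathrm{err}\le C\delta_*$.*

Sections 4.1 to 4.3 give the proof. The hypercube of boundaries and the search within columns follow the treatment of boundary fragments by Korostelev and Tsybakov (1993) and Castro and Nowak (2008).

### 4.1 Bounding the Error from Below

Let $c_0\le1/32$ be a small constant, fixed at the end. Put $n=\lceil(c_0\delta_*)^{-1/\alpha}\rceil$ and $\delta=n^{-\alpha}$, so that $c_0\delta_*/2\le\delta\le c_0\delta_*$. Divide $[0,1]^{d-1}$ into $M=n^{d-1}=\delta^{-\rho}$ equal cubes. A *column* is the product of a cube with $[0,1]$.

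On cube $j$, let $a_j(\bar x)$ be half the $\alpha$th power of the $\ell_\infty$ distance from $\bar x$ to the boundary of the cube, and let $a_j=0$ elsewhere. Then $a_j\le\delta$. On the concentric cube of half the side, $a_j\ge\delta/8$, so

$$\int a_j\ge2^{-(d+2)}\delta/M.\tag{5}$$

For $\omega\in\{-1,1\}^M$, take $o=1$ and $g_\omega=\frac12+\sum_j\omega_ja_j$. The Hölder condition holds within each cube. For points in different cubes, it holds because both bump values are at most $\frac12\|\bar x-\bar x'\|_\infty^\alpha$.

Choose $D>1$ with $((D+1)/(D-1))^\beta\le2$. Let $\chi:\mathbb R\to[0,1]$ be even and continuous, equal to $1$ on $[-D\delta,D\delta]$ and to $0$ outside $[-2D\delta,2D\delta]$. With $t=x_d-\frac12$, define in column $j$

$$p_\omega(x)=p_*+\tfrac12\,|t-\omega_ja_j(\bar x)\chi(t)|^\beta.$$

Here $p_*\in[1/2,1]$ normalizes the density. The reflection $t\mapsto-t$ shows that it does not depend on $\omega$.

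For $|t|\le D\delta$, the second summand equals $\frac12|x_d-g_\omega(\bar x)|^\beta$. For $|t|>D\delta$, it is within a factor of two of this value, by the choice of $D$. Thus the resulting distribution $P_\omega$ belongs to $\mathcal P$.

We now check the conditions of Theorem 7. In each column, $P_\omega$ agrees with one of the two distributions $P_+,P_-$ having constant signs. All the distributions agree outside the strip $|t|\le2D\delta$, whose probability is at most $8D\delta$.

*Unlabeled examples.* Take $p_0=\min(p_+,p_-)$ and $\tau=((2D+1)\delta)^\beta$. Then $p_0\le p_\omega\le(1+\tau)p_0$, and $\int(p_\omega-p_0)^2/p_0\le8D\delta\tau^2$. Hence

$$\Delta\le CM\min\{u\delta^{\rho+2\beta+1},\ ks\delta^{\rho+2\beta},\ s\delta^{\rho+\beta}\}\le Cc_0M,$$

where the last step uses $\delta\le c_0\delta_U$.

*Labeled examples.* Let $\bar P=(P_++P_-)/2$ and $Q=\bar P^{\ell}$. The ratio $dP_\omega/d\bar P$ is at most $2$ and equals $1$ outside the strip. Its second moment under $\bar P$ is thus at most $1+8D\delta$. We can take $\Gamma=8D\ell\delta\le Cc_0M$.

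*Errors.* For a fixed classifier, write its error as $\sum_je_j(\omega_j)$, with one summand per column. The two signs give opposite labels on $\{|t|<a_j(\bar x)\}$, where both densities are at least $1/2$. By (5), one sign has $e_j\ge2^{-(d+3)}\delta/M$. By Hoeffding's inequality, a uniform $\omega$ takes this sign in more than $M/4$ columns, except with probability $e^{-M/8}$. We can therefore take $r=2^{-(d+5)}\delta$ and $H=M/8$.

The assumption on $s$ gives

$$\delta_*^{-\rho}\ge\min\big\{u^{\rho/(\rho+2\beta+1)},\ s^{\rho/(\rho+2\beta)}\big\}\ge c\log(eu).$$

Since $M\ge\delta_*^{-\rho}/c_0$, we have $\log(e\sqrt u)\le Cc_0M$. The constants $C$ above do not depend on $c_0$. For small $c_0$, Theorem 7 bounds the probability of success by

$$\exp(Cc_0M-M/16)\le\exp(-M/32)\le\exp(-\delta_*^{-\rho}).$$

This proves part (a).

### 4.2 Comparing Two Regions

The upper bound requires a stable way to decide which of two regions has less mass. The extreme value of independent random ranks reveals the size of a collection (Cohen, 1997). We apply this idea to the $r$-element subsets of the sample in a region, whose number is about $r$ times as sensitive, in relative terms, as the number of points.

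Give an example with mark $\sigma_x$ the identifier $\lceil u^3\sigma_x\rceil$. The identifiers are distinct except with probability $1/u$, independently of the inputs. Let the seed contain an independent uniform variable $\xi_I\in[0,1]$ for each set $I$ of identifiers. For a set $T$ of examples with identifiers $I(T)$, define

$$U_T=\Big(\xi_{I(T)}+\sum_{x\in T}\sigma_x\Big)\bmod1.$$

These values almost surely have no ties. Given a sample with distinct identifiers, they are independent and uniform.

For a region $B$, consider the program

$$\min_{v\in\mathbb R}\ \tfrac12v^2+2\sum_{T\subseteq S\cap B,\ |T|=r}(U_T-v)_+.\tag{6}$$

It has the form (1) with order at most $r$. Its minimizer is the largest $U_T$, or $0$ if the sum is empty. Only the largest term is active, so almost surely at most $r$ examples are retained. Repeat (6) $m$ times with independent seeds, and let $Z(B)$ be the sum of the values $-\log v$.

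**Lemma 10** *Let $0<\eta\le1/5$ and $z\ge1$. Take $r=\min\{k,\lfloor1/\eta\rfloor\}$ and $m=\lceil z/(r\eta)^2\rceil$. Almost surely, computing $Z(B)$ retains at most*

$$2z\Big(\frac1{k\eta^2}+\frac2\eta\Big)$$

*examples. If $uP(B)\eta^2\ge z$ and $P(B')\ge(1+4\eta)P(B)$, then, conditionally on distinct identifiers,*

$$\Pr(Z(B')\ge Z(B))\le5e^{-z/48}.$$

**Proof** The number retained is at most $mr\le2z/(r\eta^2)$, and $1/r\le1/k+2\eta$.

Let $N,N'$ count the examples in $B,B'$. By Chernoff bounds, except with probability $3e^{-z/3}$,

$$(1-\eta)uP(B)\le N\le(1+\eta)uP(B),\qquad N'\ge(1-\eta)uP(B').$$

On this event $N\ge r$. Also $N'\ge(1+\eta)N$, because $(1-\eta)(1+4\eta)\ge(1+\eta)^2$. Hence

$$\binom{N'}r\Big/\binom Nr\ge(1+\eta)^r\ge e^{r\eta/2}.$$

Given the sample, each of $G=\binom NrZ(B)$ and $G'=\binom{N'}rZ(B')$ is a sum of $m$ independent standard exponential variables. Put $a=r\eta/4\le1/4$. The event $Z(B')\ge Z(B)$ requires $G'\ge me^a$ or $G\le me^{-a}$. The Chernoff bounds for these two events are

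$$\exp\big(-m(e^{\pm a}-1\mp a)\big)\le e^{-ma^2/3}\le e^{-z/48}.$$

Adding the five probabilities proves the lemma. ■

### 4.3 Bounding the Error from Above

We give one learner with error $O(\delta_U)$ and one with error $O(\ell^{-1/(\rho+1)})$. Part (b) follows by using the one with the smaller bound.

*Using the unlabeled examples.* Let $J$ be the largest integer with $2^{-J}\ge C_0\delta_U$, for a large constant $C_0$. If $J<1$, any classifier has error $O(\delta_U)$ and nothing needs to be retained. Otherwise, use columns over cubes of side $1/\lceil2^{J/\alpha}\rceil$. There are at most $C2^{J\rho}$ of them. In a given column, $g$ differs by at most $2^{-J}$ from its value $g_0$ at the center of the cube.

Choose $R>1$ with $\frac14(R-1)^\beta\ge2^\beta+2$. In each column, start from $\hat g_0=1/2$. At level $j=1,\dots,J$, put $t=2^{-j}$ and divide the column into cells of height $t$. Then proceed as follows.

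1. Take as candidates the cells whose height intervals meet $[\hat g_{j-1}-2(R+1)t,\ \hat g_{j-1}+2(R+1)t]$.
2. Compute $Z$ for each candidate, with $\eta_j=t^\beta/5$ and $z_j=48(J-j+1)$.
3. Let $\hat g_j$ be the middle height of a candidate with the largest $Z$.

Seeds are assigned to all cells in advance, so $Z$ is defined even for cells that are never examined. By Theorems 2 and 3, the procedure is stable and has order at most $k$.

There are at most $C$ candidates per level and column. By Lemma 10, for large $C_0$,

$$|K|\le C2^{J\rho}\sum_{j\le J}(J-j+1)\Big(\frac{2^{2\beta j}}k+2^{\beta j}\Big)\le C\Big(\frac{2^{J(\rho+2\beta)}}k+2^{J(\rho+\beta)}\Big)\le s.$$

To bound the error, condition on distinct identifiers. At level $j$, let $B$ be a cell whose height interval contains $g_0$. Call a cell *far* if its interval is at distance at least $Rt$ from $g_0$. The density is at most $p_*+(2t)^\beta$ on $B$, and at least $p_*+\frac14((R-1)t)^\beta$ on a far cell $B'$. Since $p\le2$, the choice of $R$ gives

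$$P(B')\ge(1+t^\beta)P(B)\ge(1+4\eta_j)P(B).$$

For large $C_0$, we also have $uP(B)\eta_j^2\ge cu\,2^{-J\rho-j(2\beta+1)}\ge z_j$. Thus Lemma 10 applies.

Say that a level *fails* if it selects a far cell. If no level before $j$ fails, then $|\hat g_{j-1}-g_0|\le2(R+1)t$. In that case $B$ is a candidate, and every candidate belongs to the deterministic family of at most $C$ cells within distance $4(R+1)t$ of $g_0$. A union bound over this family shows that the first failure occurs at level $j$ with probability at most $Ce^{-(J-j+1)}$.

Level $i$ always moves the estimate by at most $C2^{-i}$. Thus a first failure at level $j$ leaves $|\hat g_J-g_0|\le C2^{-j}$, while no failure leaves $|\hat g_J-g_0|\le C2^{-J}$. Let $\hat g$ be the resulting piecewise constant function. Including the event of repeated identifiers, we obtain

$$\mathbb E\|\hat g-g\|_1\le C2^{-J}+C\sum_{j\le J}2^{-j}e^{-(J-j+1)}+\frac1u\le C\delta_U.$$

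Output $\pm\mathrm{sgn}(x_d-\hat g(\bar x))$, with the sign that fits the first labeled example. The region between $g$ and $\hat g$ has probability at most $2\|\hat g-g\|_1$, and the sign is wrong only if that example lies in this region. The expected error is at most $4\,\mathbb E\|\hat g-g\|_1\le C\delta_U$.

*Using the labeled examples.* Put $\delta=\ell^{-1/(\rho+1)}$ and $n=\lceil\delta^{-1/\alpha}\rceil$, and use columns over cubes of side $1/n$. Retain nothing. Predict the label of the labeled example nearest in height within the same column, and predict arbitrarily in an empty column.

A test point at height $g_0+\delta+v$, with $v>0$, is classified correctly whenever its column contains a labeled example with height in $(g_0+\delta,\,g_0+\delta+v)$. This fails with probability at most $\exp(-\ell v/(2n^{d-1}))$. The same argument applies below $g_0-\delta$. Integration bounds the expected error by $4\delta+8n^{d-1}/\ell\le C\delta$. This completes the proof of Theorem 9. ■

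### 4.4 Examining $\delta_*$

The rule $\kappa(S)=S$ is stable and has order one, so the case $s=u$ includes all learners. For fixed $\ell$ and large $u$, the unrestricted rate is therefore $u^{-1/(\rho+2\beta+1)}$. The number of retained examples necessary and sufficient to preserve it is of order

$$\max\Big\{\frac1k\,u^{\frac{\rho+2\beta}{\rho+2\beta+1}},\ u^{\frac{\rho+\beta}{\rho+2\beta+1}}\Big\}.$$

Pairwise terms thus give the same exponent as pointwise terms. Terms of order $k$ save a factor of order $k$, until the limit imposed by stability alone is reached.

The term $(ks)^{-1/(\rho+2\beta)}$ has the exponent that arises when a boundary is located by $ks$ noisy active queries (Castro and Nowak, 2008). For fixed $k$, and within the range of Theorem 9(a), unlabeled data improve on the supervised rate only if $s\gg\ell^{(\rho+2\beta)/(\rho+1)}$. When $\beta>1/2$, this is polynomially more than the number of labels.

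## 5. An Example for Laplacian SVMs

Theorem 9 compares sparse learners with the best unrestricted learner. We now compare them with the ordinary Laplacian SVM, which minimizes

$$\frac1\ell\sum_{i=1}^\ell(1-y_if(x_i))_++\gamma_A\|f\|^2+\gamma_I\sum_{i,j=1}^{\ell+u}W(x_i,x_j)(f(x_i)-f(x_j))^2.\tag{7}$$

**Theorem 11** *Let $u$ be sufficiently large and $M=\lceil\log^2u\rceil$. There are a kernel, weights $W$, coefficients $\gamma_A,\gamma_I>0$, two fixed labeled examples and a finite family of distributions with the following properties.*

*(a) On every distribution in the family, the minimizer of (7) has expected error at most $0.01$ and is a combination of at most $2M+2$ kernel functions.*

*(b) On a uniformly chosen distribution, every stable learner of order at most $k<\infty$ satisfies*

$$\Pr\big(|K|\le10^{-7}u/k\ \text{ and }\ \mathrm{err}\le0.4\big)\le e^{-M/1000}.$$

**Proof** The inputs are two anchors $x_+,x_-$ and sites $a_j,b_j$ for $j\le M$. The anchors are the labeled examples, with labels $+1$ and $-1$. Put $\theta=20\sqrt{M/u}$, which is at most $0.1$ for large $u$. For $\omega\in\{-1,1\}^M$, give both $a_j$ and $b_j$ the label $\omega_j$, and set

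$$p_\omega(a_j)=\frac{1+\omega_j\theta}{2M},\qquad p_\omega(b_j)=\frac{1-\omega_j\theta}{2M}.$$

Let $W=1$ on the pairs $\{x_+,a_j\}$, $\{a_j,b_j\}$ and $\{b_j,x_-\}$, and $W=0$ otherwise. Use the kernel $\mathbf 1\{x=x'\}$ and $\gamma_A=\gamma_I=1/(40u)$. Every function is then a combination of $2M+2$ kernel functions.

Clipping $f$ to $[-1,1]$ increases no term of (7), so the minimizer takes values in this interval. There the derivative of the regularizers with respect to an anchor value has magnitude at most $2\gamma_A+8\gamma_Iu<1/2$. The hinge terms therefore force $f(x_\pm)=\pm1$.

Let $N,N'$ count the examples at $a_j,b_j$. The values $v=f(a_j)$ and $v'=f(b_j)$ minimize

$$N(1-v)^2+NN'(v-v')^2+N'(1+v')^2+\tfrac12(v^2+v'^2).$$

By Cramer's rule, they are a common positive multiple of

$$NN'(N-N'+1)+N/2\qquad\text{and}\qquad NN'(N-N'-1)-N'/2.$$

Both have sign $\omega_j$ if $N,N'\ge1$ and $\omega_j(N-N')\ge2$. The variable $\omega_j(N-N')$ has mean $20\sqrt{u/M}$ and variance at most $u/M$. By Chebyshev's inequality, it is at most $1$ with probability at most $19^{-2}$. The probability that $N$ or $N'$ is zero tends to zero. This proves (a).

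For (b), apply Theorem 7 with $p_0=(1-\theta)/(2M)$ on the sites, $\tau=3\theta$ and $\Gamma=0$. For a fixed classifier and uniform $\omega$, the error is a sum of $M$ independent variables in $[0,1/M]$, with total mean at least $(1-\theta)/2\ge0.45$. Hoeffding's inequality allows $r=0.4$ and $H=M/200$. For $s=10^{-7}u/k$,

$$\Delta\le2ks\tau^2=7200\,ksM/u\le M/1000.$$

The probability in (b) is thus at most $e\sqrt u\,e^{-M/500}$, which is below $e^{-M/1000}$ for large $u$. ■

Part (b) allows the sparse learner to use any kernel, pairwise weights and convex loss of the form (1), including ones that depend on the random marks.

## 6. Extensions

In this section, we extend the lower bounds to tuned methods and state which methods remain outside them.

### 6.1 Parameter Selection

Choosing $\varepsilon$ or the regularization coefficients from the data can destroy stability. However, the hard families above do not depend on the learner, so a union bound applies.

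Fix in advance any list of at most $\exp(\delta_*^{-\rho}/2)$ stable learners of order at most $k$. They may differ in their parameters, losses, kernels and graphs. Under the conditions of Theorem 9(a), with probability at least $1-\exp(-\delta_*^{-\rho}/2)$, every learner in the list either retains more than $s$ examples or has error above $c\delta_*$. No selection procedure can avoid this, even one that knows the test errors. Theorem 11(b) extends in the same way to lists of size $e^{M/2000}$.

### 6.2 Scope of the Bounds

The bounds concern exact minimizers of (1), and need not hold for intermediate iterates of a solver. For nonsmooth losses, a term at a kink counts as active. For sequential training, all examples retained at some stage are counted.

Nearest-neighbor and degree-normalized weights are not covered by (1), since such a weight depends on examples other than its two endpoints. Methods that fit a short expansion using all the unlabeled data, such as the low-rank method of Cabannes et al. (2021), are also outside Definition 1. Finally, we do not claim that the sparse Laplacian SVM itself attains the rate in Theorem 9(b).

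## 7. Conclusion

In this paper, we described sparse semi-supervised methods by their stability under deletion and the order of their loss terms. A log-convexity theorem shows that these two properties limit how much the retained examples reveal about the input density. For the density-valley model of Definition 8, and budgets at least polylogarithmic in $u$, this gives the optimal error up to constants as a function of $\ell$, $u$, $s$ and $k$.

In both settings that we studied, an accurate classifier has a much shorter description than the set which a stable learner of bounded order must retain. To reach that shorter size, it is not enough to change the insensitive loss in a multi-view or pairwise graph objective of the form (1).
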